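# Inconsistent variable selection by the marked point process prior for monotonic regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A Bayesian model for monotonic multiple regression assigns one marked point process to each subset of the explanatory variables, and empty processes are taken to indicate redundancy. We show that this selection method is inconsistent, even under a uniform design with Gaussian errors of known variance. Let $T$ be the sample size. Suppose that the regression function depends smoothly on one variable, has positive slope and stays strictly inside the prior range. Then the processes involving redundant variables receive more than $T^{1/3}/\log^3T$ of the $O(T^{1/3})$ points. For a class of threshold functions of $s$ variables, the posterior probability that these processes are empty decays exponentially in $T^{s/(s+2)}$. We give matching bounds on the order of the exponent. Any non-random cut-off for this probability which repairs the error misses linear effects of order $T^{-1/(s+2)}$, although they are detectable at the parametric rate.

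*Some key words*: Isotonic regression; Marked point process; Order polytope; Posterior inconsistency; Variable selection.

## 1. INTRODUCTION

Saarela & Arjas (2011) represent a monotonic function of several variables by a collection of marked point processes, one for each non-empty subset of the variables. Rohrbeck et al. (2018) couple such functions across regions, and Saarela et al. (2023) treat ordinal responses. In these models a variable drops out when all processes involving it are empty, so variable selection appears to need no further machinery. Rohrbeck et al. (2018) propose the numbers of points as indicators of redundancy. They support this by a simulation with one relevant and one redundant variable, and they prove that the posterior is consistent for the regression function. We ask whether that consistency extends to the selected variables.

Results for other priors suggest that it should. Ghosal et al. (2008) and Yang & Pati (2017) give general conditions for consistent nonparametric model selection. Under suitable assumptions, variable selection is consistent for Gaussian process priors (Jiang & Tokdar, 2021) and for tree priors with penalized model weights (Liu et al., 2021). These arguments show that models with redundant variables put too little prior mass near the truth. For multivariate isotonic regression, Wang & Ghosal (2023) obtain contraction rates and tests of monotonicity, using a projected posterior. We know of no earlier asymptotic result on selection by the marked point process prior.

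We prove that the posterior prefers to use a redundant variable, even for a linear regression function. For threshold functions we determine the exact order of the log posterior odds, with any fixed number of relevant variables. This yields a lower bound on the effects that can be detected after the odds have been recalibrated. The results hold with or without a random intercept of bounded support, and for any fixed degree of spatial dependence.

The closest phenomenon known to us is that of Miller & Harrison (2014), where a mixture posterior is inconsistent for the number of components although it may estimate the density well. The mechanism here is different. Points which involve a redundant variable release the other points from order constraints, and this increases the prior mass of functions that fit the data. All proofs are in the Appendix.

## 2. MODELLING AND SELECTION

### 2·1. *Likelihood and notation*

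Let $m\ge2$ be fixed. The data $\mathcal D$ are independent pairs $(z_t,y_t)$, with $z_t$ uniform on $X=[0,1]^m$ and
$$
y_t=\lambda_0(z_t)+e_t,\qquad e_t\sim \text{Normal}(0,\theta)\qquad(t=1,\ldots,T).
$$
The errors are independent of the design and $\theta$ is known. The function $\lambda_0$ is monotonic for the componentwise order $\preceq$. Unless stated otherwise, $\lambda_0(x)$ depends only on $x_1,\ldots,x_s$, where $1\le s<m$.

A statement holds with high probability if its probability under $\lambda_0$ tends to one as $T\to\infty$. Positive constants $c$ and $C$ may depend on $m$, $\theta$, $\lambda_0$ and the prior, and may change between occurrences.

### 2·2. *Marked point process prior*

We use the prior $\Pi$ of Rohrbeck et al. (2018, §2·3), with the range of the marks scaled to unit length. For each of the $I=2^m-1$ non-empty sets $S\subseteq\{1,\ldots,m\}$, a process $\Delta_S$ has $n_S$ points on the face
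$$
X_S=\{x\in X: x_i>0\text{ if and only if }i\in S\}.
$$
The total $N=\sum_Sn_S$ is geometric and all allocations are equally likely, so that
$$
p(n)=\frac1\eta\left(1-\frac1\eta\right)^N\binom{N+I-1}{I-1}^{-1},\qquad \eta>1. \tag{1}
$$
Given the counts, the locations are independent and uniform on their faces.

We allow two choices for the intercept $\mu$. Either $\mu=0$, or $\mu$ has a positive continuous density on a compact interval with zero in its interior, independently of the locations. It is convenient to add $\mu$ to the marks. A configuration $\Delta=\{(\xi_j,\delta_j)\}$ is then admissible if all marks lie in $[\mu,\mu+1]$ and $\xi_j\preceq\xi_{j'}$ implies $\delta_j\le\delta_{j'}$. Given $\mu$ and the locations, the marks are uniform on the admissible set, and
$$
\lambda(x)=\max\left[\{\mu\}\cup\{\delta_j:\xi_j\preceq x\}\right].
$$

The number of points which involve a redundant variable is
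$$
R=\sum_{S\not\subseteq\{1,\ldots,s\}}n_S .
$$
Consistent selection requires $\Pi(R=0\mid\mathcal D)\to1$.

Only two properties of (1) are used: $N$ has an exponential tail, and adding one point multiplies $p(n)>0$ by a factor between two positive constants. Independent Poisson counts with gamma-distributed intensities also have these properties.

It suffices to consider one region. Suppose that a fixed number of regions, with independent intercepts, are coupled by the Gibbs factor in equation (8) of Rohrbeck et al. (2018), with fixed tuning parameters. That factor lies in $[\kappa,1]$ for some $\kappa>0$. It therefore multiplies any posterior probability by a number between $\kappa$ and $1/\kappa$, and the results below hold for each region, whatever the data elsewhere.

### 2·3. *One relevant variable*

Our examples are built from functions satisfying the following condition.

*Condition* 1. The function $g:[0,1]^s\to(0,1)$ is continuously differentiable, and all its partial derivatives are positive on $[0,1]^s$.

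THEOREM 1. *Let $s=1$ and $\lambda_0(x)=g(x_1)$, where $g$ satisfies Condition 1. Then, with high probability,*
$$
\Pi\left(R\le T^{1/3}/\log^3T\mid\mathcal D\right)\le\exp\left\{-c\,T^{1/3}(\log T)^{-2/3}\right\}.
$$
*Further, $\Pi(N>CT^{1/3}\mid\mathcal D)\to0$ in probability.*

Hence, for $m=2$ and $\lambda_0(x)=(1+x_1)/3$, the posterior inclusion probability of $x_2$ tends to one. Tolerating a few stray points does not help, since $R$ exceeds $N^{1-\epsilon}$ with posterior probability tending to one, for every $\epsilon>0$.

An informal calculation explains the result. If $\Delta_{\{1\}}$ has $H$ points, the prior density contains a factor $(H!)^2$. Adding $j$ ordered points in a rectangle of area $\epsilon$ in the plane of locations and marks has relative weight about $(cH^2\epsilon)^j/(j!)^2$. Summing over $j$ gives a gain exponential in $H\epsilon^{1/2}$. There is such a rectangle beneath the graph of $g$ near $x_1=0$, but when $R=0$ it cannot be used without spoiling the fit.

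Now consider a point of $\Delta_{\{1,m\}}$ with $x_m$ close to zero. It acts on the data like a point of $\Delta_{\{1\}}$, yet it places no lower bound on the marks of $\Delta_{\{1\}}$. Such points can carry the fit above the rectangle. Up to logarithmic factors, their cost in the exponent is $H\epsilon$, which is smaller than $H\epsilon^{1/2}$ for small $\epsilon$.

### 2·4. *Several relevant variables*

We first bound the possible size of the error.

PROPOSITION 1. *Let $\lambda_0:X\to(0,1)$ be monotonic and Lipschitz, and depend only on $x_1,\ldots,x_s$. Then, with high probability, $\Pi(R=0\mid\mathcal D)\ge\exp\{-CT^{s/(s+2)}\}$.*

This order is attained when the response is constant until a threshold is crossed.

THEOREM 2. *Let $1\le s<m$ and $\lambda_0(x)=\max\{b,g(x_1,\ldots,x_s)\}$, where $g$ satisfies Condition 1 and $g(0,\ldots,0)<b<g(1,\ldots,1)$. Then, with high probability,*
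$$
\exp\left\{-CT^{s/(s+2)}\right\}\le\Pi(R=0\mid\mathcal D)\le\exp\left\{-cT^{s/(s+2)}\right\}.
$$

The flat region may be arbitrarily small. Consequently, the functions in Theorem 2 are uniformly dense among the continuous monotonic functions from $[0,1]^s$ to $[0,1]$.

### 2·5. *Recalibration of the posterior odds*

One might declare $x_{s+1},\ldots,x_m$ redundant whenever $\Pi(R=0\mid\mathcal D)>\alpha_T$, for a small non-random cut-off $\alpha_T$. This is equivalent to changing the prior odds of $R=0$ by a factor depending on $T$. Theorem 2 gives a lower bound on the resulting loss of power.

COROLLARY 1. *Suppose that, for at least one function in Theorem 2, this rule declares redundancy with probability bounded away from zero for large $T$. Then there is $c>0$ such that, under*
$$
\lambda_0(x)=1/2+\beta_Tx_m,\qquad 0\le\beta_T\le cT^{-1/(s+2)}, \tag{2}
$$
*the rule declares redundancy with probability tending to one.*

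For comparison, consider $T^{-1/2}\sum_t(z_{t,m}-1/2)y_t$. It has mean zero and variance at most $(1+\theta)/12$ whenever $\lambda_0:X\to[0,1]$ does not depend on $x_m$. Under (2) it has mean $T^{1/2}\beta_T/12$ and bounded variance. It therefore detects the effect as soon as $T^{1/2}\beta_T\to\infty$.

## 3. DISCUSSION

The consistency theorem of Rohrbeck et al. (2018) cannot be extended to selection by empty processes. Estimation remains accurate in our examples: Lemma A1 shows that the posterior lies within $O\{T^{-1/(s+2)}(\log T)^{1/2}\}$ of $\lambda_0$ in $L_2$. The size of the fitted effect of a variable is thus a safer summary than the presence of points involving it.

Our results are asymptotic and concern the exact posterior, not the output of a particular sampler. Theorem 1 bounds $R/N$ below by $c/\log^3T$, and does not show that this ratio stays away from zero. It is therefore compatible with the small proportion seen in the simulation of Rohrbeck et al. (2018). We have not treated an unknown variance, or functions of $s\ge2$ variables which increase strictly throughout their domain.

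## APPENDIX

### *Preliminaries*

Throughout, $T$ is large. Put
$$
k=\lceil T^{1/(s+2)}\rceil,\qquad h=1/k,\qquad M=k^s,\qquad L=\log T,\qquad b=\lambda_0(0),
$$
so that $M\asymp Th^2$. Fix $\tau>0$ such that $4\tau\le\lambda_0\le1-4\tau$ and, if $\mu$ is random, $[0,\tau]$ lies in its support. The loglikelihood ratio is
$$
\ell(\lambda)=\theta^{-1}\sum_t\left\{e_t(\lambda-\lambda_0)(z_t)-(\lambda-\lambda_0)^2(z_t)/2\right\}.
$$
Write $Z(A)=\int_A\exp(\ell)\,\mathrm d\Pi$, and $Z$ for the integral over the whole space. Then $\Pi(A\mid\mathcal D)=Z(A)/Z$, and $E\{Z(A)\}=\Pi(A)$ for non-random $A$.

With high probability, no coordinate of a design point is within $T^{-2}$ of a multiple of $h$, and $\sum_t|e_t|\le CT$. On this event, changing $\lambda$ by $O(T^{-2})$ at the design points changes $\ell$ by $o(1)$.

Let $\nu$ be the measure on unordered configurations given by Lebesgue measure on locations and marks, divided by $\prod_Sn_S!$. It factorizes over disjoint parts of the space of marked points. Given $\mu$, the prior has $\nu$-density
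$$
w=p(n)\prod_Sn_S!\,\big/\,V(\xi)
$$
on admissible configurations, where $V(\xi)$ is the volume of the admissible marks.

The admissible marks form an order polytope. It is a union of simplices of volume $1/N!$, one for each total order extending $\preceq$ on the locations (Stanley, 1986). Hence the unordered marks are distributed as an independent uniform sample from $[\mu,\mu+1]$. Also, $V=1/N!$ for a chain, and
$$
V(\xi\cup\xi')\le V(\xi)V(\xi'),\qquad V(\xi\cup\{\xi^*\})\ge V(\xi)/(N+1). \tag{A1}
$$
The first inequality drops constraints. The second holds because a new location can be inserted into any compatible total order.

If $r$ locations occupy distinct cells of a regular grid with $q^s$ cells, then
$$
V\le(sq^{s-1})^r/r!. \tag{A2}
$$
Indeed, the diagonals of the grid split the locations into at most $sq^{s-1}$ chains, and (A2) follows from (A1) and the multinomial theorem. Such bounds are standard for random orders; see Brightwell (1992).

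### *Proof of Proposition 1*

Divide $[0,1]^s$ into cells of side $h$, indexed by $\zeta\in\{0,\ldots,k-1\}^s$, and put $F(\zeta)=\lfloor\lambda_0(h\zeta)/h\rfloor$. Select the cells $\zeta$ for which $F(\zeta')<F(\zeta)$ whenever $\zeta'\preceq\zeta$ and $\zeta'\ne\zeta$. Every cell lies weakly above a selected cell with the same value of $F$.

Let $B$ be the following set of parameters. The intercept is in $[0,\tau]$. Each of the $r$ selected cells contains one point of $\Delta_{\{1,\ldots,s\}}$, with mark in $[hF(\zeta),hF(\zeta)+h)$, and there are no other points. If $\zeta_i=0$, the $i$th coordinate of that point is less than $h^2$.

These configurations are admissible. If $x\in[h^2,1]^s$ is in cell $\zeta$, then
$$
hF\{(\zeta-1)_+\}\le\lambda(x)\le hF(\zeta)+h,
$$
with the subtraction and positive part taken componentwise. Hence $\|\lambda-\lambda_0\|_2\le Ch$ on $B$. By (A2) and the inequality $r!\ge u^r\exp(-u)$ for $u>0$,
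$$
\Pi(B)\ge c^{r+1}\frac{(r!)^2}{(sk^{s-1})^r}\,h^{(s+1)r}\,h^{sk^{s-1}}
= c\,(r!)^2\left(\frac{c}{sM^2}\right)^rh^{sk^{s-1}}\ge\exp(-CM).
$$

The average of $\ell$ under $\Pi(\cdot\mid B)$ has mean at least $-CM$ and variance at most $CM$. As in Ghosal et al. (2000), the inequalities of Jensen and Chebyshev give, with high probability,
$$
Z\ge Z(R=0)\ge\exp(-C_0M). \tag{A3}
$$
Markov's inequality gives $Z\le T$ with high probability, which completes the proof. $\square$

### *Three lemmas*

In this subsection $\lambda_0$ is as in Theorem 1 or Theorem 2. Call a point $u$-exceptional if its mark is within $u$ of $b$, or if its location has a coordinate in $(0,u]\cup[1-u,1]$.

LEMMA A1. *There is a non-random set $G$, satisfying $\Pi(G^c\mid\mathcal D)\le\exp(-M)$ with high probability, on which:*

(a) $N\le CM$;

(b) *for all $u\in[1/T,1/2]$, at most $CM/\log(1/u)$ points are $u$-exceptional;*

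(c) $\|\lambda-\lambda_0\|_2^2\le Ch^2L$;

(d) *if $R=0$ or $s=1$, at least $cM$ locations have their first $s$ coordinates in $[1/2,1]$.*

*Proof.* We use the testing method of Ghosal et al. (2000). By (A3) and Markov's inequality, we may discard any set of prior probability at most $\exp\{-(C_0+2)M\}$. We may also discard any set on which a test of vanishing level has type II error below this bound.

Part (a) follows from the tail of $N$. For (b), condition on $\mu$ and the counts. The number $Y$ of exceptional marks is a sum of independent indicators, each of probability at most $2mu$, and the same holds for exceptional locations. In both cases $E(u^{-Y})\le(1+2m)^N$. Markov's inequality and a union bound over dyadic $u$ give (b).

For (c), rounding all parameters to multiples of $T^{-4}$ gives an $L_2$-net of radius $1/T$ and size $\exp(CML)$ for the functions satisfying (a). For each $f$ in the net with $\|f-\lambda_0\|_2^2\ge C'h^2L$, reject if
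$$
T^{-1}\sum_t\{y_t-\lambda_0(z_t)\}(f-\lambda_0)(z_t)>\|f-\lambda_0\|_2^2/2 .
$$
All functions are uniformly bounded. Bernstein's inequality therefore bounds the errors by $\exp(-cC'ML)$, both under $\lambda_0$ and under any $\lambda$ within $1/T$ of $f$. Combining these tests for large $C'$ gives (c).

For (d), let $\bar\lambda$ be the average of $\lambda$ over the last $m-s$ coordinates. Reject if
$$
T^{-1}\sum_tf(z_t)\{y_t-\lambda_0(z_t)\}>C'h
$$
for one of the $2^M$ sign functions $f$ that are constant on the cells of side $h$ in the first $s$ coordinates. The level vanishes for large $C'$.

The oscillations of a monotonic function telescope along the diagonals of the grid. Thus, under $\lambda$, one of these statistics has mean at least $\|\bar\lambda-\lambda_0\|_1-2sh$. The summands are sub-Gaussian, so we may assume that $\|\bar\lambda-\lambda_0\|_1\le C''h$.

Choose $\beta\in[1/2,1)$ with $\lambda_0=g$ on $[\beta,1]^s$. Put $Q=[(1+\beta)/2,1]^s$ and $d=C_1h$, and project the locations onto their first $s$ coordinates. Suppose that at most $|Q|/(2d^s)$ of them lie in $[\beta,1]^s$, where $|\cdot|$ denotes volume. Then $\prod_i(x_i-d,x_i]$ contains no location for $x$ in a subset of $Q$ of volume at least $|Q|/2$.

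For such $x$, if $R=0$ or $s=1$, some coordinate can be decreased by $d$ without changing $\bar\lambda$. This decreases $g$ by at least $cd$. Integration gives $2s\|\bar\lambda-\lambda_0\|_1\ge cd|Q|/2$, a contradiction for large $C_1$. $\square$

Put $\sigma=h^{1/(m+2)}$. Applying (c) and monotonicity on cubes of side $\sigma$ shows that, on $G$,
$$
\lambda\le\lambda_0+C\sigma\ \text{ on }[0,1-\sigma]^m,\qquad \lambda\ge\lambda_0-C\sigma\ \text{ on }[\sigma,1]^m. \tag{A4}
$$

A lower set contains all points below each of its members. For $D\subseteq X$, let $\#D$ be the number of design points in $D$, and let $e(D)=\sum_{z_t\in D}e_t$.

LEMMA A2. *Let $1\le d\le m$. With high probability, for all $\alpha\in[1/T,1]$ and all lower sets $D$ determined by the first $d$ coordinates,*
$$
|e(D)|+\big|\#D-T|D|\big|\le\alpha\,\#D+C(L/\alpha)^d .
$$
*The same holds for upper sets.*

*Proof.* It suffices to consider dyadic $\alpha$. Cut each of the $d$ axes at the points $(1+\alpha)^{-j}$ $(j\ge0)$, stopping at the first cut below $T^{-2}$. The slabs below the last cuts contain no design points and have volume $O(T^{-2})$.

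Among the other cells, let $D^-$ be the union of those contained in $D$, and $D^+$ the union of those meeting $D$. Multiplying the first $d$ coordinates by $(1+\alpha)^{-2}$ maps $D^+$ into the union of $D^-$ and the slabs. Therefore
$$
|D^+\setminus D^-|\le C\alpha|D^-|+CT^{-2}.
$$

A lower set of cells is determined by its column heights. There are thus at most $\exp(\Lambda)$ pairs $(D^-,D^+)$, where $\Lambda=CL(L/\alpha)^{d-1}$. Bernstein's inequality and a union bound give, simultaneously for all pairs and all dyadic $\alpha$,
$$
|e(D^-)|+\big|\#D^--T|D^-|\big|\le C\{(T|D^-|\Lambda)^{1/2}+\Lambda\},
$$
$$
\sum_{z_t\in D^+\setminus D^-}(1+|e_t|)\le C(T|D^+\setminus D^-|+\Lambda).
$$
The left side in the lemma is therefore at most $C\alpha T|D|+C\Lambda/\alpha$.

Running this argument with a small multiple of $\alpha$ gives the bound $\alpha T|D|/2+C(L/\alpha)^d$. It implies $T|D|\le2\#D+C(L/\alpha)^d$, and substitution proves the claim. Reflection gives the result for upper sets. $\square$

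The last lemma allows us to assume that the intercept leaves room below $\lambda_0$.

LEMMA A3. *With high probability, for all $r\ge0$,*
$$
\Pi(R\le r\mid\mathcal D)\le\exp(CM/L)\left[\Pi(G\cap\{R\le r,\ \mu\le\tau\}\mid\mathcal D)+\exp(-M)\right].
$$

*Proof.* Only a random intercept needs attention. Take a parameter in $G$ with $R\le r$ and $\mu>\tau$, and put $v=1-2\tau$. By (A4), $\mu<v$ and all points with marks above $v$ are $\sigma$-exceptional. There are at most $CM/L$ of them.

Replace every mark $\delta$ by $\delta-\kappa(\delta-v)_+$, where the constant $\kappa\in(0,1)$ is large enough to bring all marks below one. This injective map preserves the order constraints and the value of $w$, and its Jacobian is at least $\exp(-CM/L)$. Since $\lambda_0\le v-2\tau$, it decreases $\theta\ell$ by at most
$$
\kappa\sum_t\{\lambda(z_t)-v\}_+(e_t-2\tau)=\kappa\int_v^C\{e(U_u)-2\tau\,\#U_u\}\,\mathrm du\le CL^m .
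$$
Here $U_u=\{\lambda>u\}$, and we used Lemma A2.

If $\Delta_{\{1\}}$ has a location with $x_1<T^{-2}$, the intercept does not enter the likelihood. Otherwise, add such a point with mark $\mu$. This preserves the likelihood, the order constraints and $R$. Integration over $\mu$ becomes integration over the new mark, at the cost of a factor $cT^{-2}$.

In both cases all marks now lie in $[\tau,1]$, so the intercept may be replaced by any value in $[0,\tau]$. Integrating over that value gives
$$
Z(G\cap\{R\le r,\ \mu>\tau\})\le\exp(CM/L)\,Z(R\le r,\ \mu\le\tau).
$$
The bound on $\Pi(G^c\mid\mathcal D)$ completes the proof. $\square$

### *Proof of Theorem 1*

The claim about $N$ is Lemma A1(a). Here $M=k$. Put
$$
r=M/L^3,\qquad\epsilon=\gamma L^{-4/3},\qquad l=\epsilon L^{-1/4},\qquad\rho=T^{-1/4}.
$$
The small constant $\gamma>0$ is chosen last, and $c$ and $C$ do not depend on it. By Lemma A3, it suffices to consider parameters in $G$ with $R\le r$ and $\mu\le\tau$. Write $\lambda_1(x_1)=\lambda(x_1,0,\ldots,0)$ for the function defined by $\mu$ and $\Delta_{\{1\}}$.

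*Step* 1: *the process $\Delta_{\{1\}}$ must follow $g$.* We claim that every interval of length $l$ contains a point at which $\lambda_1\ge g-\rho$. Suppose that some interval does not. Whenever $x_1$ lies in it, $\lambda(x)$ is either below $g(x_1)-\rho$ or equal to one of at most $r$ marks. On at least half of the interval, $g$ is at distance at least $cl/r$ from all those marks. Thus
$$
\|\lambda-\lambda_0\|_2^2\ge cl\min(\rho^2,l^2/r^2)=c\gamma^3h^2L^{5/4},
$$
contradicting Lemma A1(c).

The claim and (A4) give
$$
\lambda_1(l)\ge b-\rho,\qquad\lambda_1(2\epsilon)\le b+C\epsilon. \tag{A5}
$$
Since $h=o(\rho)$, there is also a multiple $a$ of $h$ in $[\epsilon,2\epsilon]$ with $\lambda_1(a)\ge g(a)-2\rho$. Let $A_a$ be the set of parameters under consideration which satisfy this last inequality.

Split $\ell=\ell_-+\ell_+$ according to whether $z_{t,1}\le a$. Given the design and the responses entering $\ell_+$, the mean of $\exp(\ell_-)$ is one. There are at most $k=o(T)$ values of $a$. Hence, with high probability, for all of them,
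$$
Z(A_a)\le T\int_{A_a}\exp(\ell_+)\,\mathrm d\Pi. \tag{A6}
$$

*Step* 2: *an upper bound on the prior mass.* Let $\Delta^+$ consist of the points with first coordinate greater than $a$. Let $\Gamma$ consist of the other points whose marks are at least $\lambda_1(a)$, with their first coordinates erased. Almost surely, exactly one point of $\Gamma$ comes from $\Delta_{\{1\}}$. The summary $\Sigma=(\mu,\Delta^+,\Gamma)$ determines $\lambda$ on $\{x_1>a\}$, and hence determines $\ell_+$.

Let $H$ be the number of points of $\Delta_{\{1\}}$ in $\Delta^+$. By Lemma A1, $cM\le H\le CM$. Let $w_H$ be the value of $w$ for a configuration consisting only of $H$ points of $\Delta_{\{1\}}$. Consider a configuration with $H+j$ points in that process and $j'$ in the others, where $j+j'\le CM$. By (A1), it satisfies
$$
(cM^2)^jc^{j'}\le w/w_H\le(CM^2)^{j+j'}. \tag{A7}
$$

We integrate $w$ over the configurations in $A_a$ with a given summary. Each erased coordinate is zero or lies in $(0,a]$, and contributes at most two. The omitted points outside $\Delta_{\{1\}}$ have total $\nu$-mass at most $\exp(I)$. By (A5), the omitted points of $\Delta_{\{1\}}$ lie in two rectangles in the plane of locations and marks, with areas $l$ and at most $C\epsilon^2$.

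Monotonic configurations of $j$ points in a rectangle of area $u$ have $\nu$-mass $u^j/(j!)^2$, and
$$
\sum_{j\ge0}(CM^2u)^j/(j!)^2\le\exp\{2M(Cu)^{1/2}\}.
$$
The integral of $w$ is therefore at most
$$
w_H\exp\{C(rL+Ml^{1/2}+M\epsilon)\}=w_H\exp\{o(M\epsilon^{1/2})\}. \tag{A8}
$$

*Step* 3: *configurations with larger mass.* Put $d=h\lceil L^{1/3}\rceil$. For each summary arising from $A_a$, retain $\mu$ and $\Delta^+$ and complete the configuration as follows.

(i) Give the points of $\Gamma$ first coordinates in $(a-T^{-2},a)$, ordered in the same way as their marks.

(ii) For each integer $i\ge0$ with $id\le a$ and $g(id)\le g(a)-3\rho$, add a point to $\Delta_{\{1,m\}}$. It has $x_1\in(id,id+T^{-2})$, $x_m<T^{-2}$ and a mark within $T^{-2}$ of $g(id)$.

(iii) Add $j$ monotonically ordered points to $\Delta_{\{1\}}$, with locations in $(0,a/2)$ and marks in $(\tau,2\tau)$.

The order relations between $\Gamma$ and $\Delta^+$ are unchanged, and all their marks are at least $g(a)-2\rho$. The points in (ii) and (iii) have smaller first coordinates and smaller marks than all of these. Within each of (i), (ii) and (iii), marks increase with the first coordinate. No point in (ii) lies below a point in (iii), and the marks in (ii) exceed those in (iii). All added marks lie between $\mu$ and the original value of $\lambda_1(a)$. The configurations are therefore admissible. Moreover, $\Sigma$ can be recovered from each of them, and $\ell_+$ is unchanged.

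At design points with first coordinate at most $a$, the new function is within $T^{-2}$ of the non-random function
$$
g_a(x_1)=\max\{g(id):\ id\le x_1,\ g(id)\le g(a)-3\rho\}.
$$
We have
$$
T\int_0^a(g_a-g)^2\le CT(\epsilon d^2+\rho^3)\le CM\epsilon L^{2/3}.
$$
By Bernstein's inequality, with high probability, $\ell_-\ge-CM\epsilon L^{2/3}$ for all these configurations and all $a$.

There are at most $r+1$ points in (i) and $2\epsilon/d+1$ in (ii). By (A7), the integral of $w$ over the choices in (i)–(iii) is at least
$$
w_H\exp(-CM\epsilon L^{2/3})\,(cM^2\epsilon)^j/(j!)^2 .
$$
For $j=\lfloor M(c\epsilon)^{1/2}/2\rfloor$, the last ratio is at least $4^j$.

Now $\epsilon L^{2/3}=\gamma^{1/2}\epsilon^{1/2}$. Comparing with (A8), integrating over $\Sigma$ and applying (A6), we obtain
$$
Z(A_a)/Z\le T\exp\left[-\{c-C\gamma^{1/2}-o(1)\}M\epsilon^{1/2}\right].
$$
Choose $\gamma$ small and sum over $a$. Since $M/L=o(M\epsilon^{1/2})$, Lemma A3 gives the theorem. $\square$

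### *Proof of Theorem 2*

The lower bound is Proposition 1. For the upper bound, Lemma A3 allows us to consider only parameters in $G$ with $R=0$ and $\mu\le\tau$. We regard their functions as defined on $[0,1]^s$.

Choose $a>0$ with $\lambda_0=b$ on $[0,2a]^s$, and now put $\rho=hL$ and $v=b+\rho$. Lemma A1(c) and monotonicity imply $\lambda\le v$ on $[0,a]^s$. Call a point low if its mark is at most $v$.

*Step* 1: *flattening has a small cost.* Write $D_u=\{\lambda\le u\}$. Let $\lambda^*$ equal $b$ on $D_v$ and equal $\lambda$ elsewhere. We show that, with high probability and uniformly in the parameter,
$$
\ell(\lambda)-\ell(\lambda^*)\le o(M). \tag{A9}
$$
Expanding the squares and integrating over level sets gives
$$
\begin{aligned}
\theta\{\ell(\lambda)-\ell(\lambda^*)\}
&=\sum_{z_t\in D_v}\left\{e_t(\lambda-b)-(\lambda-b)^2/2+(\lambda_0-b)(\lambda-b)\right\}(z_t)\\
&\le\int_0^C\{|e(D_{b-\alpha})|-\alpha\,\#D_{b-\alpha}\}\,\mathrm d\alpha
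+\int_b^v|e(D_v\setminus D_u)|\,\mathrm du
+\rho\sum_{z_t\in D_v}\{\lambda_0(z_t)-b\}.
\end{aligned}
$$

Take $d=s$ in Lemma A2. With $\alpha_0=T^{-1/(s+1)}$, its left side is always at most $W=CL^sT^{s/(s+1)}$. Splitting the first integral at $\alpha_0$ bounds it by $CL^{s+1}T^{(s-1)/(s+1)}$. The second integral is at most $2\rho W$.

Each set $D_v\cap\{\lambda_0>u\}$ is a difference of two nested lower sets. The last term is therefore at most
$$
2\rho W+\rho T\int_{D_v}(\lambda_0-b).
$$
The set $\{0<\lambda_0-b\le h^{2/3}\}$ has volume $O(h^{2/3})$ by Condition 1. On the rest of $D_v$, we have $\lambda_0-b\le4h^{-2/3}(\lambda_0-\lambda)^2$. Hence the last integral is $O(h^{4/3}L)$. All the resulting terms are $o(M)$, proving (A9).

*Step* 2: *a corner with few marks near $b$.* Let $c_*>0$ be a constant specified below. Starting from $\gamma_0=1$, choose positive constants $u_j\le\min(a,\tau)$ and $\gamma_{j+1}<\gamma_j$ $(j=0,\ldots,2^s-1)$ in turn. We require that fewer than $\gamma_jM$ points are $u_j$-exceptional, which is possible by Lemma A1(b), and that $\gamma_{j+1}\le c_*u_j^{s+1}$.

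At most $2^s-1$ processes are non-empty. Thus, for some $j$, no process has its number of low points in $[\gamma_{j+1}M,\gamma_jM)$. We treat each $j$ separately, and put $u=u_j$ and $Q=[0,u]^s$.

A process with at least $\gamma_jM$ low points has one that is not $u$-exceptional. That point has a mark below $b-u$ and lies above every point of the same process in $Q$. All points in $Q$ are low. Consequently,
$$
\text{at most }2^s\gamma_{j+1}M\text{ points in }Q\text{ have marks of at least }b-u. \tag{A10}
$$

Put $Q'=(u/2,u]^s$. By (A4), $b-C\sigma\le\lambda\le v$ on $Q'$. The mark of a point equals $\lambda$ at its location, so $Q'$ contains $O(M/L)$ points by Lemma A1(b).

*Step* 3: *inserting points that do not affect the fit.* Divide $Q'$ into $q^s\asymp M$ equal cells, with $q$ chosen below. The number $J$ of empty cells is at least $q^s/2$. Define
$$
\psi(\delta)=\min\{\delta,(\delta+b-u)/2\},\qquad \chi(x)=u(\zeta_1+\cdots+\zeta_s)/(4sq),
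$$
where $\zeta\in\{0,\ldots,q-1\}^s$ indexes the cell containing $x$. Set $\chi=0$ on $Q\setminus Q'$. We perform four operations in order.

(i) Replace the mark $\delta$ of each point with location $\xi\in Q$ by $\psi(\delta)+\chi(\xi)$.

(ii) Insert one location $\xi$ in each empty cell. Its mark is $\psi\{\lambda(\xi)\}+\chi(\xi)$ plus a number in $[0,u/(4sq))$, where $\lambda$ is the original function.

(iii) Map the marks in $[b-\rho,b+\rho]$ increasingly and affinely onto $[b-\rho,b]$.

(iv) Add one point to $\Delta_{\{m\}}$, with $x_m<T^{-2}$ and mark in $(b,b+T^{-2})$.

We check admissibility. The functions $\psi$ and $\chi$ are monotonic, and $\chi$ increases by at least $u/(4sq)$ between distinct comparable cells. Thus (i) and (ii) respect all constraints within $Q$. The resulting marks in $Q'$ are at most $b-u/4+\rho/2<b-C\sigma$. Hence no mark in $Q$ exceeds the original value of $\lambda$ at its location. As $Q$ is a lower set, the constraints involving points outside $Q$ also hold.

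Operation (iii) preserves the order of all marks, and the point in (iv) is incomparable with every other point. All new or changed marks lie in $[b-u,v]$. This interval is contained in $[\mu,\mu+1]$, because $\mu\le\tau$ and $\sup\lambda>v$.

After (iii), all low points and all points from (ii) have marks at most $b$. The other original marks are unchanged. The point in (iv) therefore makes the new function equal to $\lambda^*$, up to $T^{-2}$, at every design point. By (A9), the loglikelihood falls by at most $o(M)$.

*Step* 4: *comparison of masses.* Fix the set of empty cells, for which there are at most $2^{q^s}$ possibilities. The original configuration and the choices in (ii) and (iv) can then be recovered from the new configuration. Operation (iii) affects $O(M/L)$ marks, by Lemma A1(b). Together with (A10), this shows that the change of the original marks has Jacobian at least
$$
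2^{-2^s\gamma_{j+1}M}\exp\{-o(M)\}.
$$

By Lemma A1(d), $\Delta_{\{1,\ldots,s\}}$ originally has at least $cM$ points. It follows from (A1) and (A2) that the insertions multiply $w$ by at least $c(cM)^JJ!/(sq^{s-1})^J$. Their $\nu$-mass is
$$
T^{-4}\left\{\left(\frac{u}{2q}\right)^s\frac{u}{4sq}\right\}^J .
$$
Since $J\ge q^s/2$, the product of these two quantities is at least
$$
cT^{-4}\left(c_1u^{s+1}M/q^s\right)^J,
$$
where $c_1>0$ depends on neither $u$ nor $c_*$.

Let $q$ be the largest integer with $q^s\le c_1u^{s+1}M/16$. The last display is then at least $cT^{-4}4^{q^s}$. Take $c_*=c_1/2^{s+6}$, so that $2^s\gamma_{j+1}M\le q^s/2$. Summing over the sets of empty cells, the parameters with the given $j$ have posterior probability at most
$$
2^{q^s}\,2^{q^s/2}\,4^{-q^s}\exp\{o(M)\}\le\exp(-cM).
$$
Summing over $j$ and applying Lemma A3 completes the proof. $\square$

### *Proof of Corollary 1*

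The hypothesis and Theorem 2 force $\alpha_T\le\exp(-c_2M)$ for some $c_2>0$ and all large $T$.

Under (2), consider parameters with $\mu\in[0,\tau]$ and a single point, which lies in $\Delta_{\{1\}}$, has $x_1<T^{-2}$ and has a mark within $T^{-2}$ of $1/2$. Their prior probability is of order $T^{-4}$. Uniformly over them,
$$
\ell\ge-T\beta_T^2/(2\theta)-O_p(T^{1/2}\beta_T+1).
$$
Also, $Z\le T$ with high probability. With $c$ as in (2), it follows that $\Pi(R=0\mid\mathcal D)\ge\exp(-c^2M/\theta)$ with high probability. This exceeds $\alpha_T$ if $c^2<c_2\theta$. $\square$
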